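# The optimal number of adaptive group tests for connected communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error adaptive group testing in the community model of Nikolopoulos et al., where infections are confined to an unknown set of families. When a constant fraction $p$ of each infected family is infected, the known lower and upper bounds generally differ by a constant factor. We determine the asymptotically optimal expected number of tests in the probabilistic model. The answer is explicit for all $p\ge(3-\sqrt5)/2$. For every other $p$, it is expressed through a trade-off curve of traditional group testing. We also find the optimum in the combinatorial model for $1/2\le p<1$. Our lower bounds count positive and negative tests separately. Our algorithm uses the same tests to locate an infected family and to identify its members. It can save a factor approaching $\log_2 3$ over doing these two jobs one after the other.

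## 1 Introduction

A group test reports whether a pool of samples contains an infected one. Nikolopoulos et al. [2021] showed that fewer tests are needed when the population is divided into known families and only some families are exposed. They proved counting and entropy lower bounds. They also gave an algorithm that first finds the heavily infected families and then tests their members one by one.

Suppose that a fraction $q$ of the families is infected, that each family has $M$ members, and that a fraction $p$ of an infected family is infected. Put $L=\log_2(1/q)$ and let $h$ be the binary entropy. Per infected family, their lower bound is about $L+Mh(p)$, and their algorithm uses about $L+M$ tests. When $L$ and $M$ are comparable, these agree only at $p=1/2$.

We show that in general neither is the optimum. Our starting point is that *the members of an infected family can be tested before we know which family it is*. Suppose one family in a neighborhood is infected. Every family assigns its members to random test slots, at most one member per slot. Healthy families never affect an outcome, so the infected family is in effect tested individually. The positions of the positive slots also tell us something about which family it is.

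Our main results are the following.

- We strengthen both community lower bounds of Nikolopoulos et al. (Theorems 1 and 2).
- We give an adaptive algorithm that asymptotically meets the new bounds in the symmetric case. This holds for $1/2\le p<1$ in the combinatorial model (Theorem 3) and for every fixed $p\in(0,1)$ in the probabilistic model (Theorem 4).
- For $p\ge2-\sqrt3$, we find exactly when the earlier probabilistic bound is asymptotically attainable. For $p\ge1/2$, the condition in both models is $L/M\ge2p-h(p)$.
- For one infected family and $p\ge1/2$, we find the worst-case optimum up to $O(\log M)$ tests and attain it in two stages (Theorem 5).

Section 2 contains the models, Section 3 the lower bounds, and Section 4 the algorithms. Section 5 evaluates the formulas.

**Note:** All proofs are in the Appendix.

## 2 Background and notation

Logarithms are in base 2. We write $\bar p=1-p$, $[x]^+=\max(x,0)$ and $p_U=(3-\sqrt5)/2\approx0.382$. Note that $p\ge p_U$ if and only if $p\ge\bar p^2$.

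### 2.1 Traditional group testing

A *configuration* is the set of infected members. All our algorithms are adaptive, may be randomized, know the model parameters, and must identify the configuration without error. Tests are noiseless. We write $T_+$ and $T_-$ for the numbers of positive and negative tests, and $\bar T=\mathbb E[T_++T_-]$.

**Known results** (see [Aldridge et al., 2019]).

- $\bar T$ is at least the entropy of the configuration.
- Binary splitting finds all $d$ positives among $x$ items with at most $1+d(1+\lceil\log x\rceil)$ tests, without knowing $d$. An item may itself be a pool.
- If members are infected independently with probability $p\in[p_U,1)$, then individual testing minimizes $\bar T$ [Ungar, 1960].

### 2.2 Community and infection models

There are $F$ disjoint families. Family $j$ has $M_j$ members, and $n=\sum_jM_j$. Members of non-infected families are healthy. We use the two models of [Nikolopoulos et al., 2021].

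- **Combinatorial model (I).** A uniformly random set of $k_f\ge1$ families is infected. If family $j$ is infected, then a uniformly random set of $k_m^j\ge1$ of its members is infected. We put $q=k_f/F$ and $r_j=M_j-k_m^j$.
- **Probabilistic model (II).** Families are infected independently with probability $q\in(0,1]$. Members of an infected family $j$ are infected independently with probability $p_j\in(0,1)$. We put $\bar k=q\sum_jM_jp_j$.

In the *symmetric case* the parameters do not depend on $j$, and we drop that index. In model (I) we then write $p=k_m/M$ and $k=k_fk_m$. A set of members is *nonempty* if it contains an infected member.

Let $T^*$ be the least possible $\bar T$, and let $H$ be the entropy of the configuration. The two lower bounds of Nikolopoulos et al. equal $H$. In the symmetric model (I),
$$H=\log\binom F{k_f}+k_f\log\binom M{k_m}.$$
In model (II), with $w_j=1-q+q(1-p_j)^{M_j}$,
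$$H=Fh(q)+\sum_j\Big[qM_jh(p_j)-w_j\,h\Big(\frac{1-q}{w_j}\Big)\Big].$$

In the symmetric case we also use
$$\eta=\frac H{qn},\qquad \eta_1=h(p)+\frac LM,\qquad \Lambda=M+\lceil L\rceil+1,\qquad E_M=M^{2/3}\sqrt{\log(M+1)}.$$
Here $\eta$ is the entropy per member of an infected family, and $\eta_1$ approximates it for large $M$.

### 2.3 Positive and negative tests

For $a,b\ge0$ define
$$G(a,b)=(a+b)\,h\Big(\frac a{a+b}\Big)=\inf_{0<y<1}\Big[a\log\frac1y+b\log\frac1{1-y}\Big].\tag{1}$$
The second form shows that $G$ is nondecreasing, homogeneous and superadditive. Also $G(a,b)\le a+b$, with equality exactly when $a=b$. For integers $a,b$ we have the standard estimate
$$G(a,b)-\log(a+b+1)\le\log\binom{a+b}a\le G(a,b).\tag{2}$$

Let $\psi(H,k)=\min\{a+b:\ a\ge k,\ b\ge0,\ G(a,b)\ge H\}$. Explicitly,
$$\psi(H,k)=\begin{cases}H,&H\ge2k,\\ \text{the root }t\in[k,2k]\text{ of }\ t\,h(k/t)=H,&H<2k.\end{cases}$$

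Next consider traditional group testing on $m$ members, infected independently with probability $p$. Say that $(a,b)$ is *achieved on $m$ members* if some algorithm has $\mathbb ET_+\le ma$ and $\mathbb ET_-\le mb$. Let $\mathcal R_p$ be the closure of the set of pairs achieved for some $m$. It is closed upwards, and it is convex by repetition and randomization. Individual testing gives $(p,\bar p)\in\mathcal R_p$. Define
$$\tau_p(x)=\min\{a+b:\ (a,b)\in\mathcal R_p,\ G(a,b)\ge x\}.$$

Adding $(\delta/2,\delta/2)$ to a pair increases $G$ by at least $\delta$, and adding $(\delta,0)$ does not decrease it. So $\psi$ and $\tau_p$ are nondecreasing and 1-Lipschitz in each argument. Also, $\psi$ is homogeneous.

### 2.4 Other related work

The closest work is [Nikolopoulos et al., 2021] and its journal version [Nikolopoulos et al., 2023]. The updated monograph of Aldridge et al. [2019] surveys it, including the asymptotic match at $k_m=M/2$. Nikpey et al. [2024] obtain $O(H+\bar k)$ tests for model (II) from a result on general priors, and show that entropy can be a loose bound. Order-wise results are also known for general set systems [Gonen et al., 2022] and for a stochastic block model [Ahn et al., 2021]. Jain et al. [2024] treat model (I) with bounded pool sizes. They draw new family representatives for every test, but use them only to find the families. To our knowledge, the leading constant was unknown when $L$ and $M$ are comparable and $p\ne1/2$ is fixed.

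We borrow several ideas. De Bonis [2016] counts outcome sequences with a restricted number of positives, in a setting where that number is bounded from above. Lemma 1 is the exchange argument of Ungar [1960], carried out with unequal costs. The pair rounds in Appendix B.4 are the classical pairwise algorithm; see [Yao and Hwang, 1990]. The parity argument for Theorem 1(b) is in the spirit of topological bounds for decision trees [Forman, 2000]. Our algorithm uses Shannon's random coding, and resembles the packing of decision trees in half-liar games [Dumitriu and Spencer, 2004].

## 3 Lower bounds on the number of tests

To meet the entropy bound, about half of the tests must be positive. Heavily infected families can make this impossible.

**Theorem 1 (Combinatorial community bound).** *Consider model (I).*

*(a) Every algorithm satisfies*
$$\bar T\ \ge\ \psi\Big(H,\ q\sum_{j=1}^Fk_m^j\,\frac{r_j}{r_j+1}\Big).$$

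*(b) In the symmetric case with $k_m<M$, every algorithm that always uses at most $T$ tests satisfies*
$$\sum_{i\ge k}\binom Ti\ \ge\ \binom F{k_f}\binom{M-1}{k_m}^{k_f}.\tag{3}$$
*In particular, $T\ge\psi(H,k)-k_f\log(M/r)$.*

**Observations.** Part (a) is never weaker than $\bar T\ge H$. It is strictly stronger whenever the second argument of $\psi$ exceeds $H/2$. For $F=k_f=1$ and $k_m=M-1$, inequality (3) gives the exact worst-case value $M-1$, whereas $H=\log M$.

When $p<1/2$, individual testing produces a surplus of negative outcomes. The next lemma says that each negative test saved costs at least $p/\bar p^2$ additional positive tests.

**Lemma 1 (Weighted Ungar inequality).** *Suppose members are infected independently with probabilities $p_i\in[p,1)$, where $p>0$. Every algorithm satisfies $\mathbb ET_+\ge\sum_ip_i$ and*
$$\bar p^2\Big(\mathbb ET_+-\sum_ip_i\Big)\ \ge\ p\Big(\sum_i(1-p_i)-\mathbb ET_-\Big).$$

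**Theorem 2 (Probabilistic community bound).** *Consider model (II) and let $p=\min_jp_j$. Every algorithm satisfies $\bar T\ge\Phi$, where*
$$\Phi=\min\big\{a+b:\ \ G(a,b)\ge H,\ \ a\ge\bar k,\ \ b\ge0,\ \ \bar p^2(a-\bar k)\ge p\,(qn-\bar k-b)\big\}.\tag{4}$$
*In the symmetric case, $\bar T\ge qn\,\tau_p(\eta)\ge\Phi$.*

The first constraint in (4), taken alone, gives the earlier bound $H$. We now solve the symmetric case. Define
$$\eta^*(p)=\begin{cases}2p,&p\ge1/2,\\[2pt] \dfrac{2p\bar p(1+\bar p)}{p+\bar p^2},&p<1/2,\end{cases}$$
$$P(z)=(p+zp,\ \bar p-z\bar p^2),\qquad z_0=\frac{\bar p-p}{p+\bar p^2},\qquad z_1=\frac1{1+\bar p}.$$

**Lemma 2 (Closed form).** *Let $2-\sqrt3\le p<1$ and $x\ge h(p)$. Then $\tau_p(x)=x$ if and only if $x\ge\eta^*(p)$. For $x<\eta^*(p)$ the following hold.*

1. *If $p\ge1/2$, then $\tau_p(x)=\psi(x,p)$.*
2. *If $p_U\le p<1/2$, then $\tau_p(x)=1+z(p-\bar p^2)$, where $z\in[0,z_0]$ solves $G(P(z))=x$.*
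3. *If $p<p_U$ and $x\ge G(P(z_1))$, the formula in item 2 holds with $z\in[z_0,z_1]$.*

*Whenever this lemma gives the value of $\tau_p(\eta)$, we have $qn\,\tau_p(\eta)=\Phi$.*

In model (II), conditioning on the set of infected families shows that $\eta\ge h(p)$. So for $p\ge p_U$ the lemma covers all $F$, $M$ and $q$.

## 4 Algorithms

This section concerns the symmetric case, with $0<p<1$.

### 4.1 Adaptive algorithm

A *schedule* of length $T_0$ is a rule $\sigma$ that assigns a subset of a family to each binary word of length less than $T_0$. It prescribes the next test, given the earlier outcomes.

Let $y_\sigma(u)\in\{0,1\}^{T_0}$ be the outcome word when $\sigma$ is run on one family with infection pattern $u\in\{0,1\}^M$. A member is *unresolved* if two patterns producing this word disagree on that member. Let $\rho(\sigma,u)$ be the number of unresolved members. In both models put
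$$\mu(u)=p^{|u|}\bar p^{M-|u|},\qquad W_\sigma(y)=\mu\{u:y_\sigma(u)=y\}.$$

---

**Algorithm 1: Simultaneous community testing.** The input is a distribution on schedules of length $T_0$.

1. Order the families at random. Cut them into blocks of $N=\lceil1/(q\Lambda)\rceil$ families, and cut the blocks into batches of $\Lambda$ blocks. The last block and batch may be smaller. Find the nonempty blocks by binary splitting in each batch.

Then do the following for each nonempty block $B$.

2. Draw independent schedules $\sigma_j$, $j\in B$. For $i=1,\dots,T_0$, test the union of the subsets they prescribe after $Y_1\dots Y_{i-1}$. Call the outcome $Y_i$.
3. Set $\omega_j=\frac1{2|B|}+\frac{W_{\sigma_j}(Y)}{2\sum_{j'\in B}W_{\sigma_{j'}}(Y)}$, or $\omega_j=1/|B|$ if the sum vanishes. By Kraft's inequality there is a full binary tree with leaf set $B$ and with leaf $j$ at depth at most $\lceil\log(1/\omega_j)\rceil$. Descend it by testing all members below the right child, and moving right exactly when the test is positive. Let $j$ be the leaf reached.
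4. Pool and test all members of $B$ outside family $j$.
   - If the test is negative, test the unresolved members of family $j$ individually.
   - If it is positive, find the nonempty families of $B$ by binary splitting, and test all their members individually.

---

Step 1 isolates the infected families, so that a nonempty block rarely contains two. Step 2 examines the infected family while its identity is still unknown. Step 3 removes the remaining uncertainty about its identity. Step 4 guarantees zero error.

**Analysis for the number of tests.** Let $\nu$ be the law of the pattern in an infected family, and let $\theta=\nu\{u\ne0\}$. In model (I), $\nu$ is uniform on patterns of weight $k_m$. In model (II), $\nu=\mu$. Put $Q(y)=\mathbb E_\sigma W_\sigma(y)$ and
$$c(u)=T_0+\mathbb E_\sigma\bigg[\min\Big\{L,\ \Big[L+\log\frac{Q(y_\sigma(u))}{\mu(u)}\Big]^+\Big\}+\rho(\sigma,u)\bigg].\tag{5}$$

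**Lemma 3 (Expected number of tests).** *Algorithm 1 makes no errors, and*
$$\bar T\le Fq\sum_{u\ne0}\nu(u)c(u)+O\big(1+Fq(\log\Lambda+T_0/\Lambda)\big).$$

For $p\ge1/2$ we use the *slot schedule*. Let
$$t=\psi(M\eta_1,pM),\qquad t_0=\min(t,2pM),\qquad T_0=\lceil t_0\rceil.$$
Assign the $M$ members to distinct, uniformly random slots among $1,\dots,T_0$. The other slots contain nobody.

**Lemma 4 (Slot schedule).** *For $p\ge1/2$ we have $M\le T_0\le2M$, and*
$$c(u)\le t+1+\log(2M+1)+\big||u|-pM\big|\log(2/\bar p).$$

For general $p$, we run a traditional algorithm on small parts of the family and shuffle the resulting tests.

**Lemma 5 (Shuffled schedule).** *Suppose $(a,b)\in[0,3]^2$ is achieved on $m$ members. There is a distribution on schedules with $T_0=O(M)$ such that, in both models,*
$$\sum_{u\ne0}\nu(u)c(u)\le\theta M\big(a+b+[\eta_1-G(a,b)]^+\big)+O(E_M).$$
*The constants depend only on $m$ and on a positive lower bound for $\min(p,\bar p)$.*

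These lemmas lead to our main results. Constants in $O(\cdot)$ are absolute unless subscripts indicate otherwise.

**Theorem 3 (Optimal number of tests, combinatorial model).** *In the symmetric model (I) with $M/2\le k_m<M$,*
$$\psi(H,k)-\frac k{M-k_m+1}\ \le\ T^*\ \le\ \psi(H,k)+O(k_f\log\Lambda).$$
*Hence $T^*=(1+o(1))\,\psi(H,k)$ as $M-k_m\to\infty$, uniformly in $F$ and $k_f$.*

*If instead $p_U\le k_m/M<1/2$ and $\eta_1\ge\eta^*(p)$, then $T^*=H+O(k_f(E_M+\log\Lambda))$.*

**Theorem 4 (Optimal number of tests, probabilistic model).** *Consider the symmetric model (II).*

*(a) If $p\ge p_U$, then*
$$\Phi\le T^*\le\Phi+O\big(1+Fq(E_M+\log\Lambda)\big).$$
*If $p\ge1/2$, then $\Phi=\psi(H,\bar k)$, and $E_M$ may be replaced by $\sqrt M$.*

*(b) For every $p\in(0,1)$ and $\varepsilon>0$,*
$$qn\,\tau_p(\eta)\le T^*\le qn\,(\tau_p(\eta)+\varepsilon)+O_{p,\varepsilon}(1+Fq\log\Lambda).$$

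*Hence, for fixed $p$, we have $T^*=(1+o(1))\,qn\,\tau_p(\eta)$ whenever $Fq\ge1$ and $L+M\to\infty$.*

**Observations.**

(a) Fix $p\ge2-\sqrt3$ and $L/M$, and let $M\to\infty$ with $Fq\ge1$. In model (II), $T^*\sim H$ if and only if $L/M\ge\eta^*(p)-h(p)$. The same holds in model (I) for $1/2\le p<1$.

(b) Finding the families and then testing individually takes about $Fq(L+M)$ tests. Let $p\to1$ with $L=\frac32h(\frac23)M$. The optimum per infected family tends to $\frac32M$, so the ratio tends to $h(\frac23)+\frac23=\log3$. This is a saving of about 37%.

(c) At $p=p_U$, Lemma 2 gives $\tau_p(x)=\max(1,x)$. If $L/M\le1-h(p_U)\approx0.04$, then locating the infected families is free to leading order.

### 4.2 Two-stage algorithm

The slot schedule does not depend on earlier outcomes. With one infected family, it can also be derandomized.

**Theorem 5 (Worst case, one infected family).** *In the symmetric model (I) with $k_f=1$ and $M/2\le k_m<M$, the optimal worst-case number of adaptive tests is $\psi(H,k_m)+O(\log M)$. A deterministic two-stage algorithm attains this bound.*

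## 5 Numerical evaluation

The table gives leading terms as $M\to\infty$, in tests per member of an infected family. It is computed from Lemma 2. For these values of $p$ in model (II), revealing the infected families and applying Ungar's theorem also gives the lower bound 1.

| $p$ | $L/M$ | Earlier lower bound $\eta_1$ | Optimum $\tau_p(\eta_1)$ | Earlier algorithm $1+L/M$ |
|---|---|---|---|---|
| 0.40 | 0.02 | 0.991 | 1.004 | 1.020 |
| 0.40 | 0.25 | 1.221 | 1.221 | 1.250 |
| 0.80 | 0.25 | 0.972 | 1.123 | 1.250 |
| 0.80 | 1.00 | 1.722 | 1.722 | 2.000 |
| 0.95 | 0.50 | 0.786 | 1.158 | 1.500 |
| 0.95 | 1.00 | 1.286 | 1.411 | 2.000 |

For small families, the lower-order terms of Algorithm 1 may outweigh these gains.

## 6 Conclusions

To leading order, the cost of adaptive testing in the symmetric probabilistic model is determined by the entropy and by the attainable balance of positive and negative outcomes. For heavily infected families we computed this cost explicitly.

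Several cases are not settled here. For $p<p_U$ we evaluate $\tau_p$ only in the ranges of Lemma 2; a full evaluation would include traditional group testing in the linear regime ($q=1$). In model (I), our expected-cost bounds need not match when $M-k_m$ is bounded, or when $k_m<M/2$ outside the case in Theorem 3. We also leave open the asymmetric optimum, and the worst-case optimum for $k_f\ge2$.

# Appendix

## A Appendix for Section 3: The lower bounds

We first show that every algorithm satisfies
$$G(\mathbb ET_+,\mathbb ET_-)\ge H.\tag{A.1}$$
Fix its coins. Distinct configurations give distinct outcome words, and no word is a prefix of another. Hence $\sum y^{T_+}(1-y)^{T_-}\le1$ for each $y\in(0,1)$, where the sum is over configurations. Gibbs' inequality gives
$$H\le\mathbb ET_+\log\frac1y+\mathbb ET_-\log\frac1{1-y}.$$
Average over the coins and apply (1).

The remaining inequalities are linear in $(\mathbb ET_+,\mathbb ET_-)$ or concern the worst case. It therefore suffices to prove them for deterministic algorithms. We order configurations lexicographically by their outcome words, with positive above negative.

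### A.1 Proof of Theorem 1

**(a)** We use the skew set-pair inequality [Frankl, 1982]. It concerns pairs of sets with $|A_i|\le t$ and $|B_i|\le r$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_{i'}\ne\emptyset$ for all $i<i'$, then there are at most $\binom{t+r}r$ pairs.

Condition on family $j$ being infected and on the states of all members outside it. Drop the index $j$ from the parameters. The infected set $S$ of this family is a uniform $k_m$-subset. Call a test *owned* by the family if it is positive and all its infected members lie in the family. Let $X(S)$ be the number of owned tests.

List the sets $S$ with $X(S)\le t$ in decreasing order as $S_1,S_2,\dots$. Form $A_i\subseteq S_i$ by picking one infected member from each owned test. Let $B_i$ be the complement of $S_i$ in the family.

For $i<i'$, the first test on which the two runs differ is positive for $S_i$ and negative for $S_{i'}$. It has no infected member outside the family, so it is owned under $S_i$ and meets $A_i$. Its members in the family lie in $B_{i'}$. Thus $A_i\cap B_{i'}\ne\emptyset$, and the list has at most $\binom{t+r}r$ entries. It follows that
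$$\mathbb EX\ge\sum_{t=0}^{k_m-1}\bigg(1-\frac{\binom{t+r}r}{\binom Mr}\bigg)=k_m-\frac{\binom M{r+1}}{\binom Mr}=k_m\frac r{r+1}.$$
A test is owned by at most one family, and each family is infected with probability $q$. So $\mathbb ET_+\ge q\sum_jk_m^jr_j/(r_j+1)$. Together with (A.1), this proves (a).

**(b)** Fix the set of infected families, and let $\Omega$ be the corresponding set of configurations. Call $Z\subseteq\Omega$ a *cycle* if every set of $k-1$ members is contained in an even number of elements of $Z$. The cycles form a vector space over $\mathbb F_2$.

Mark one member in each infected family. For each $S\in\Omega$ with no marked member, let $Z_S$ consist of all configurations in $\Omega$ contained in $S\cup\{\text{marked members}\}$. A $(k-1)$-set lies in zero or two elements of $Z_S$, so $Z_S$ is a cycle. Moreover, $S$ is the only element of $Z_S$ with no marked member, so these cycles are linearly independent. The space therefore has dimension at least $\binom{M-1}{k_m}^{k_f}$. By Gaussian elimination, at least that many configurations occur as the largest element of a nonzero cycle.

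Let $S$ be the largest element of a cycle, and let $i\in S$. The cycle contains another configuration $S'\supseteq S\setminus\{i\}$. The first test on which $S$ and $S'$ differ is positive for $S$ and negative for $S'$. It therefore meets $S$ exactly in $\{i\}$. Since $i$ was arbitrary, $S$ produces at least $k$ positive tests.

Pad the outcome words to length $T$, and sum over the sets of infected families. This proves (3), and in particular $T\ge k$.

The logarithm of the right side of (3) is $H'=H-k_f\log(M/r)$. The left side is at most $2^{G(k,T-k)}$ if $T\le2k$, and at most $2^T$ otherwise. In both cases $T\ge\psi(H',k)\ge\psi(H,k)-k_f\log(M/r)$. ∎

### A.2 Proof of Lemma 1

Changing the state of one member must change the outcome word. So every infected member is the only infected member of some test, which gives the first inequality. Likewise, every healthy member lies in some negative test.

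Fix $\alpha,\beta>0$ with $\alpha p>\beta\bar p^2$. Charge $\alpha$ per positive test and $\beta$ per negative test. We show that individual testing minimizes the expected charge. Taking $\beta=p$ and $\alpha\downarrow\bar p^2$ then gives the second inequality.

We may omit tests whose outcome is already implied. We may also delete from every pool the members of earlier negative pools. Only finitely many deterministic algorithms have this reduced form, so one of them is optimal.

Suppose it uses a pool of size at least two. Choose a node of its decision tree with such a pool $S$, below which all pools are singletons. Let $\mathcal T$ be the subtree that follows a positive outcome. Fix $v\in S$ and put $S'=S\setminus\{v\}$.

Modify the algorithm at this node. Test $S'$, and if it is negative, test $v$. This determines the outcome of $S$. Then follow the old algorithm, omitting every test whose outcome is implied. For a configuration reaching the node, the charge changes as follows.

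1. If all of $S$ is healthy, the charge rises by at most $\beta$.
2. If $v$ is the only infected member of $S$, the charge does not rise. Indeed, $\mathcal T$ must test each member of $S'$, and these negative tests are now omitted. If $\mathcal T$ also tests $v$, the charge falls by at least $\alpha$.
3. If $S'$ has an infected member, the charge does not rise. It falls by at least $\alpha$ if $\mathcal T$ tests that member after finding all other members of $S'$ healthy.

Let $x$ be a configuration that reaches the node and has $x\cap S=\emptyset$. At least one exists, because the outcome of $S$ is not implied. No member of $S$ lies in an earlier negative pool, so $x\cup A$ also reaches the node for every $A\subseteq S$.

Run $\mathcal T$ on $x\cup\{v\}$, and let $g$ be the last member of $S'$ it tests. The run on $x\cup\{v,g\}$ is the same until $g$ is tested. By item 3, this configuration saves $\alpha$.

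A second configuration also saves $\alpha$. If the run on $x\cup\{v\}$ tests $v$ before $g$, then $x\cup\{v\}$ saves $\alpha$ by item 2. Otherwise the run on $x\cup\{g\}$ is the same until $g$ is tested, and $x\cup\{g\}$ saves $\alpha$ by item 3.

These two configurations have total probability at least
$$\mathbb P(x)\Big(\frac{p^2}{\bar p^2}+\frac p{\bar p}\Big)=\mathbb P(x)\frac p{\bar p^2}.$$
Different choices of $x$ differ outside $S$, so no saving is counted twice. The expected charge thus falls by at least $\sum_x\mathbb P(x)(\alpha p/\bar p^2-\beta)>0$, a contradiction.

So the optimal algorithm uses only singletons, and it must test every member. ∎

### A.3 Proof of Theorem 2

Condition on the set $V$ of infected families, and delete all other members from the pools. The result is a zero-error algorithm for independently infected members. Apply Lemma 1 and average over $V$. Together with (A.1), this shows that $(\mathbb ET_+,\mathbb ET_-)$ is feasible in (4).

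In the symmetric case, the conditional mean of $(T_+,T_-)$ lies in $M|V|\,\mathcal R_p$ when $V\ne\emptyset$. Since $\mathbb E[M|V|]=qn$ and $\mathcal R_p$ is convex and closed upwards, we get $(\mathbb ET_+,\mathbb ET_-)\in qn\,\mathcal R_p$. Now (A.1) gives $\bar T\ge qn\,\tau_p(\eta)$.

By Lemma 1, every $(a,b)\in\mathcal R_p$ satisfies
$$a\ge p,\qquad \bar p^2a+pb\ge p\bar p(1+\bar p).\tag{A.2}$$
Along with $b\ge0$, these are the linear constraints of (4) divided by $qn$. Hence $qn\,\tau_p(\eta)\ge\Phi$. ∎

## B Appendix for Section 4: The algorithms

### B.1 Proof of Lemma 3

If the test in step 4 is negative, then $j$ is the only nonempty family in $B$. So $Y=y_{\sigma_j}(u)$ for its pattern $u$, and testing the unresolved members determines $u$. If the test is positive, the block is solved directly. Thus there are no errors.

*Step 1.* There are at most $Fq+1$ batches, and on average at most $Fq$ nonempty blocks. So this step uses $O(1+Fq\log\Lambda)$ tests on average. Since $\Lambda\ge2$, we also have $N\le1/q$, that is, $\log N\le L$.

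*Blocks with several nonempty families.* In both models, two given families are both infected with probability at most $q^2$. The expected number of nonempty families in such blocks is therefore at most $F(N-1)q^2\le Fq/\Lambda$. Steps 2–4 use at most $T_0+O(\Lambda)$ tests per such family. Their total contribution is $O(Fq(1+T_0/\Lambda))$.

*Blocks with one nonempty family $J$, with pattern $u$.* Here $Y=y_{\sigma_J}(u)$, whatever the other schedules are. Step 3 reaches $J$ after at most
$$2+\min\Big\{L,\ \log\Big(1+\frac{\sum_{j\ne J}W_{\sigma_j}(Y)}{W_{\sigma_J}(Y)}\Big)\Big\}$$
tests. The denominator is at least $\mu(u)$. Given $u$ and $\sigma_J$, the numerator has mean at most $NQ(Y)\le2^LQ(Y)$. Step 4 uses $1+\rho(\sigma_J,u)$ tests.

Apply Jensen's inequality and $\log(1+x)\le1+[\log x]^+$. Steps 2–4 then use at most $c(u)+4$ tests on average. Summing over the families proves the lemma. ∎

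### B.2 Proof of Lemma 4

Since $p\ge1/2$, we have $t\ge\psi(Mh(p),pM)=M$. Hence $M\le T_0\le2M$. Every member has its own slot, so $\rho=0$.

Let $d=|u|$. The word $y_\sigma(u)$ is uniform among words of weight $d$. Therefore
$$\frac{Q(y_\sigma(u))}{\mu(u)}=\binom Md\Big/\binom{T_0}d.$$
By (2), the logarithm of this ratio is at most $\log(2M+1)-\gamma(d)$, where
$$\gamma(d)=G(d,T_0-d)-G(d,M-d)=\int_M^{T_0}\log\frac x{x-d}\,dx.$$
The function $\gamma$ is convex on $[0,M]$, and
$$0\le\gamma'(pM)=\log\frac{T_0-pM}{\bar pM}\le\log\frac2{\bar p}.$$
The formula for $\psi$ gives $G(pM,t_0-pM)=M\eta_1-(t-t_0)$. So $\gamma(pM)\ge L-(t-t_0)$. Bounding $\gamma$ below by its tangent at $pM$ yields
$$L+\log\frac{\binom Md}{\binom{T_0}d}\le t-t_0+\log(2M+1)+|d-pM|\log\frac2{\bar p}.\tag{B.1}$$
The right side is nonnegative, and $T_0\le t_0+1$. Substituting in (5) proves the lemma. ∎

### B.3 Proof of Lemma 5

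**Construction.** Take an algorithm achieving $(a,b)$ on $m$ members, and omit its tests with implied outcomes. Append a bounded random number of dummy tests, whose outcomes it ignores. A dummy test uses either the whole family, which counts as positive, or nobody, which counts as negative. Choose their numbers so that the expected counts are exactly $ma$ and $mb$. The resulting algorithm $\mathcal A$ uses at most $D$ tests, where $D$ depends only on $m$. For $u\ne0$, the dummy tests have the stated outcomes.

Put
$$s=\lceil M^{2/3}\rceil,\quad R=\Big\lfloor\frac M{sm}\Big\rfloor,\quad \Delta=\sqrt{2sD\ln(M+1)},\quad \ell=\lceil sm(a+b)+\Delta\rceil.$$
Divide the family into $R$ cohorts, each consisting of $s$ cells of $m$ members. Fewer than $sm$ members are left over. Each cell runs $\mathcal A$ with its own coins.

The schedule has $R+D-1$ frames of $\ell$ slots each. A cell in cohort $e$ requests its $i$-th test, if there is one, in frame $e+i-1$. The requests of a frame are placed in distinct, uniformly random slots, independently across frames. The other slots contain nobody. If a frame has more than $\ell$ requests, then it and all later frames contain nobody. Thus
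$$T_0=(R+D-1)\ell\le M(a+b)+O(E_M).$$

Given $u$ and the coins, the requests and their outcomes do not depend on the placements. So the outcome word is uniform among words with the same number of positives in each frame. Consequently, if $y$ has $P_f$ positives in frame $f$, then
$$Q(y)\le\prod_f\binom\ell{P_f}^{-1}.\tag{B.2}$$

**A good event.** Draw $u$ from $\mu$, run every cell to completion, and count dummy tests as stated above. The cells are independent. In each frame, the number of requests and the number of positive requests are each sums of at most $sD$ independent indicators.

The number of requests has mean at most $sm(a+b)$. For $D\le f\le R$, frame $f$ receives the $i$-th tests of one cohort for every $i\le D$. So its number $P_f$ of positive requests has mean exactly $sma$.

Call $u$ and the coins *good* if the following hold:

- no frame has more than $\ell$ requests;
- $|P_f-sma|\le\Delta$ for $D\le f\le R$;
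- $\big||u|-pM\big|\le\sqrt{2M\ln(M+1)}$.

By Hoeffding's inequality, each of these $O(M)$ conditions fails with probability at most $2(M+1)^{-4}$. In model (I), $\nu$ is $\mu$ conditioned on $|u|=pM$. This value is a mode of the binomial law, so $\nu\le(M+1)\mu$. Hence in both models the good event fails with probability $O(M^{-2})$.

**Cost.** Suppose the good event holds and $u\ne0$. Only leftover members can be unresolved, so $\rho<sm$. Also $\log(1/\mu(u))\le Mh(p)+O(E_M)$.

For $D\le f\le R$ we have $P_f\ge sma-\Delta$ and $\ell-P_f\ge smb$. Recall that $a\ge p$. Monotonicity and homogeneity of $G$ give
$$G(P_f,\ell-P_f)\ge\Big(sm-\frac\Delta a\Big)G(a,b)\ge sm\,G(a,b)-O(\Delta).$$
Summing over these frames, (2) and (B.2) give $\log Q(y_\sigma(u))\le-MG(a,b)+O(E_M)$. If there are no such frames, then $M=O(s)$ and this bound is trivial.

The quantity inside the expectation in (5) is therefore at most $M[\eta_1-G(a,b)]^++O(E_M)$. Off the good event it is at most
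$$L+M\le M[\eta_1-G(a,b)]^++O(M).$$
Averaging and adding $T_0$ proves the lemma. ∎

### B.4 Proof of Lemma 2

In each case we exhibit a point of $\mathcal R_p$ that minimizes $a+b$ subject only to (A.2), $b\ge0$ and $G(a,b)\ge x$. This gives both the value of $\tau_p$ and the assertion about $\Phi$.

**The case $p\ge1/2$.** The minimizer defining $\psi(x,p)$ is $(x/2,x/2)$ if $x\ge2p$. Otherwise it is $(p,b)$ with $G(p,b)=x\ge G(p,\bar p)$. In both cases it dominates $(p,\bar p)$, so it lies in $\mathcal R_p$. Thus $\tau_p(x)=\psi(x,p)$, which equals $x$ exactly when $x\ge2p$.

**The case $p<1/2$.** A *pair round* tests two unresolved members $\{i,i'\}$, and then tests $i$ if the pair is positive. There are three possibilities.

- With probability $\bar p^2$, one negative test resolves two healthy members.
- With probability $\bar pp$, one positive and one negative test resolve one infected and one healthy member.
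- With probability $p$, two positive tests resolve the infected member $i$. Member $i'$ keeps its prior law and is reused.

Compared with individual testing, a round on average adds $p$ positive tests and saves $\bar p^2$ negative tests. So an algorithm on $m$ members that uses $zm$ pair rounds on average, and individual tests otherwise, achieves $P(z)$.

A round resolves $1+\bar p$ members on average. Use rounds until at most one member is left. By Wald's identity, $z\to z_1$ as $m\to\infty$. By convexity, $P(z)\in\mathcal R_p$ for all $z\in[0,z_1]$. For later use, note that every $z\in[0,1/2]$ is achieved with $m=2$, by doing one round with probability $2z$.

Direct calculation gives $P(z_0)=(\eta^*/2,\eta^*/2)$. The inequality $z_0\le z_1$ is equivalent to $p\ge2-\sqrt3$. The inequality $z_0\le1/2$ is equivalent to $p^2+3p\ge1$, which holds for $p\ge p_U$.

Now $\tau_p(x)=x$ if and only if $(x/2,x/2)\in\mathcal R_p$. By (A.2), this requires $x\ge\eta^*$. That condition also suffices, since $P(z_0)\in\mathcal R_p$.

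For items 2 and 3, a solution $z$ exists by continuity, because $G(P(0))=h(p)$ and $G(P(z_0))=\eta^*$. Write $(a,b)=P(z)$ and set
$$v_1=\Big(\log\frac{a+b}a,\ \log\frac{a+b}b\Big),\qquad v_2=(\bar p^2,\ p).$$
Let $(a',b')$ be any feasible point. By (1),
$$v_1\cdot(a',b')\ge G(a',b')\ge x=v_1\cdot(a,b).$$
Also $v_2\cdot(a',b')\ge v_2\cdot(a,b)$, since $P(z)$ satisfies the second inequality of (A.2) with equality.

In item 2 we have $a\le b$ and $\bar p^2\le p$. In item 3 both inequalities are reversed. So the positive vectors $v_1$ and $v_2$ lie on opposite sides of the diagonal, or on it. Hence $(1,1)$ is a nonnegative combination of them, and
$$a'+b'\ge a+b=1+z(p-\bar p^2).\qquad∎$$

### B.5 Proof of Theorem 3

By (2) and $\binom F{k_f}\ge(F/k_f)^{k_f}$, we have
$$k_fM\eta_1\le H+k_f\log(M+1).\tag{B.3}$$

Let $p\ge1/2$. The lower bound follows from Theorem 1(a) and the Lipschitz property of $\psi$. Since $|u|=pM$, Lemmas 3 and 4 give
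$$T^*\le\psi(k_fM\eta_1,k)+O(k_f\log\Lambda),$$
and (B.3) yields the upper bound. The asymptotic statement follows because $\psi(H,k)\ge\max(H,k)\ge k_f(L+M)/3$.

Now let $p_U\le p<1/2$ and $\eta_1\ge\eta^*$. Take $a=b=\min(\eta_1/2,1)$. This point dominates $P(z_0)$, so it is achieved with $m=2$. Lemmas 3 and 5 give $T^*\le k_fM\eta_1+O(k_f(E_M+\log\Lambda))$. Conclude with (B.3) and $T^*\ge H$. ∎

### B.6 Proof of Theorem 4

The lower bounds are Theorem 2. For the upper bounds, we first choose schedules such that
$$\sum_{u\ne0}\mu(u)c(u)\le\theta M\tau_p(\eta_1)+\mathrm{err}.\tag{B.4}$$

*If $p\ge1/2$,* use Lemma 4, where $t=M\tau_p(\eta_1)$. We have $\mathbb E\big||u|-pM\big|\le\sqrt{M\bar p}$, and $\sqrt{\bar p}\log(2/\bar p)$ is bounded. So $\mathrm{err}=O(\sqrt M)$.

*If $p<1/2$ and $\eta_1\ge2$,* then $\tau_p(\eta_1)=\eta_1$. Use Lemma 5 with $m=1$ and $a=b=1$. Then $\mathrm{err}=O_p(E_M)$, with an absolute constant for $p\ge p_U$.

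*If $p<1/2$ and $\eta_1<2$,* the minimizer for $\tau_p(\eta_1)$ lies in $[0,2]^2$, because $(1,1)$ is feasible. For $p\ge p_U$ it is achieved with $m=2$, by Appendix B.4. Lemma 5 then gives $\mathrm{err}=O(E_M)$.

For $p<p_U$, assume $\varepsilon\le1$ and round both coordinates strictly upwards to the next multiple of $\varepsilon/4$. The new point strictly dominates a point of $\mathcal R_p$, so it is achieved for some $m$. Only finitely many such points occur. Hence $\mathrm{err}\le\varepsilon M/2+O_{p,\varepsilon}(E_M)$.

In every case, $\mathrm{err}\le\varepsilon M+O_{p,\varepsilon}(1)$.

It remains to compare $\eta_1$ with $\eta$. The entropy of one family satisfies
$$\frac HF\ge\sum_{u\ne0}q\mu(u)\log\frac1{q\mu(u)}\ge q\big(\theta L+Mh(p)-1\big).\tag{B.5}$$
So $\theta\eta_1\le\eta+1/M$. If $(a,b)$ is feasible for $\tau_p(\theta\eta_1)$, then $(a,b)/\theta$ is feasible for $\tau_p(\eta_1)$. Therefore
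$$\theta\,\tau_p(\eta_1)\le\tau_p(\theta\eta_1)\le\tau_p(\eta)+1/M.$$
Substituting this and (B.4) into Lemma 3 proves (b). Together with Lemma 2, it also proves (a).

Finally, the middle sum in (B.5) is at least $q\theta L\ge qpL$. So $qn\,\tau_p(\eta)\ge\max(H,\bar k)\ge Fq\,p(L+M)/2$. This gives the asymptotic statement. ∎

### B.7 Proof of Theorem 5

The lower bound is Theorem 1(b).

For the upper bound, note that $L=\log F$. Give all $F$ families independent slot schedules. Call a family *compatible* with a word of weight $k_m$ if it has a member in every positive slot. For a fixed word, the number $X$ of compatible families is binomial. By (B.1), its mean is
$$\lambda=F\binom M{k_m}\Big/\binom{T_0}{k_m}\le(2M+1)\,2^{t-t_0}.$$
The Chernoff bound gives $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\lambda$. Take $x=6\lambda+T_0+1$. A union bound over at most $2^{T_0}$ words shows that some choice of schedules leaves fewer than $x$ compatible families for every word. Fix such a choice.

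In the first stage, perform the $T_0$ slot tests. The infected family is compatible with the outcome. In the second stage, label the compatible families with distinct strings of $\lceil\log x\rceil$ bits. For each bit position, pool all members of the families whose label has a one there.

The second-stage outcomes spell the label of the infected family. Its first-stage slots then give the state of each member. By (B.3), the total number of tests is
$$T_0+\lceil\log x\rceil\le t+O(\log M)\le\psi(H,k_m)+O(\log M).\qquad∎$$
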